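# Unique financial calibration: one option surface determines a stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper proves that the European option prices of a single date determine a time-homogeneous one-factor stochastic volatility model whose correlation has a fixed sign. The drift of the variance, its diffusion coefficient and its correlation with the asset are unknown functions. Neither a parametric form nor analyticity is assumed, and only maturities below an arbitrarily small bound are needed. The surface alone suffices in a class that contains all smooth models with constant correlation in $(-1,1)$ and bounded volatility of log-variance. For general coefficients, including those of the Heston model, it suffices together with the correlation near the current variance, which an arbitrarily short time series reveals. As a consequence, Bayesian calibration of such neural SDEs to options and a time series is consistent, and the posterior bounds for exotic options shrink to the true price. For analytic networks that also depend on time and on the asset price, we show that the surface identifies the change of measure.

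**Keywords:** model calibration · stochastic volatility · inverse problem · neural SDE · market price of risk · posterior consistency

## 1 Introduction

A calibrated model is used to price claims that were not among the calibration instruments. One should therefore know whether the data determine the model. For local volatility this is settled by Dupire's formula [9]. For stochastic volatility the question has become pressing with *neural stochastic differential equations (neural SDEs)* [8, 12], whose coefficients are essentially arbitrary functions.

Cuchiero, Flonner and Kurt [7] put a prior on the networks of a model whose volatility factor is an autonomous diffusion. They condition on one cross-section of option prices and on a time series, learn the change of measure, and obtain bounds for exotic prices from the posterior. The meaning of such bounds depends on a question of identification. The time series says nothing about the risk-neutral drift of the variance, because the market price of risk is free. The options reveal only the one-dimensional marginals of the asset, while an exotic price depends on the law of the whole path. If two drifts produced the same marginals, no number of quotes could distinguish them.

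We show that this does not happen in time-homogeneous models without a local volatility factor. In fact the marginals determine all three coefficient functions on the whole state space (Theorem 2.1). Under much weaker assumptions they do so once the correlation is known near the current variance (Theorem 2.2). We deduce that the Bayesian price bounds are consistent (Theorem 7.1). The full model class of [7] contains local volatility, so by [14] it cannot be identified from options alone. There we prove that the options determine the change of measure if the drift network is analytic (Theorem 6.1).

The proof starts from short-maturity asymptotics, which identify the model just above the current variance. To go further, we transform the surface into the solution of a wave equation observed at a single point. This point receives the sum of two signals, one from higher and one from lower variance levels, and the main difficulty is to separate them. They depend differently on the exponent $z$ of the payoff $S^z$, and a subharmonicity argument in $z$ shows that they cannot cancel. This recovers the derivative of prices with respect to the initial variance, which is not quoted. The correlation is read off from the singularities of the wave.

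### 1.1 Relation to the literature

Most uniqueness results for calibration concern local volatility, see [5, 9]. For stochastic volatility, Durrleman [10] relates the spot volatility dynamics to the implied volatility surface at the money and at zero maturity. Aït-Sahalia, Li and Li [1] use relations of this kind to estimate the coefficient functions nonparametrically from a time series of surfaces. Each surface informs them about the coefficients at the variance level of its own date.

The closest uniqueness theorem we know is due to Kow and Kow [18]. For a known linear drift and zero correlation, they recover the diffusion coefficient at a variance level from put prices given for all initial variances near that level. They name the known drift, the variance-indexed data and the correlated Heston model as limitations. Here the drift is unknown, there is a single initial variance, and correlation is allowed.

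The Hamilton–Jacobi description of short maturities in Section 4.1 is classical, see [3]. Forde and Jacquier [11] use the associated geodesic problem to calibrate to the limiting smile. We also borrow four ideas from inverse problems:

- the link between exponentially small differences of data and local agreement of coefficients, from Simon [19];
- differentiation in time to expose the unknown coefficients, from Bukhgeim and Klibanov [6];
- sideways estimates for the one-dimensional wave equation, see Symes [20];
- the inversion of travel times, from Herglotz [15].

Bayesian calibration of local volatility is studied by Gupta and Reisinger [13]. Our passage from identification to posterior consistency follows a standard scheme, see [4].

Section 2 states the identification theorems. Section 3 introduces the wave equation, and Sections 4 and 5 contain the proofs. Section 6 treats the change of measure, Section 7 treats the posterior, and Section 8 concludes.

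## 2 Stochastic volatility models and their option surfaces

We work in discounted units with $S_0=1$ and write $X=\log S$. Fix an open interval $I\subset(0,\infty)$ and $v_0\in I$. A *model* is a triple $m=(b,a,\rho)$ of $C^{10}$ functions on $I$ with $a>0$ and $|\rho|\le1$. Under its pricing measure,

$$
dS_t=\sqrt{V_t}\,S_t\,dW^1_t,\qquad dV_t=b(V_t)\,dt+a(V_t)\,dW^2_t,\qquad d\langle W^1,W^2\rangle_t=\rho(V_t)\,dt, \tag{2.1}
$$

with $V_0=v_0$. We require each endpoint of $I$ to be either inaccessible for $V$, or finite and instantaneously reflecting. Thus the Heston model is included with or without Feller's condition. No moment or martingale condition is imposed, and the number of derivatives has not been optimized.

A regular diffusion is determined by its scale and speed. Hence, if two models agree on a subinterval $J$ and start in it, then $(X,V)$ has the same law in both until $V$ hits an endpoint of $J$ that lies in $I$.

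Fix $T_*>0$. Two models $m$ and $\tilde m$ *have the same surface* if their call prices $E[(S_T-K)^+]$ agree for all $K>0$ and $T\le T_*$. Equivalently, $S_T$ has the same law in both for each $T\le T_*$. Using a common $v_0$ is no restriction, since $X_T/\sqrt T$ converges in law to $\mathcal N(0,v_0)$ as $T\to0$.

### 2.1 Identification from a single surface

We use the following sign condition, which every constant correlation satisfies.

**(S)** The function $\rho$ either has no zeros or vanishes identically.

**Theorem 2.1 (The surface determines the model).** *Let $I=(0,\infty)$. Assume that each of the models $m$ and $\tilde m$ satisfies the following conditions:*

1. *its coefficients are $C^\infty$ and (S) holds;*
2. *$\int_0^1 dv/a(v)=\int_1^\infty dv/a(v)=\infty$;*
3. *the function $v\mapsto(1-\rho(v)^2)\,v$ has a positive derivative.*

*If $m$ and $\tilde m$ have the same surface, then $m=\tilde m$.*

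**Theorem 2.2 (The surface and the spot correlation determine the model).** *Let $I$ be arbitrary, let $m$ satisfy (S), and let $\tilde m$ be any model with $\tilde\rho=\rho$ on a right neighbourhood of $v_0$. If $m$ and $\tilde m$ have the same surface, then $m=\tilde m$ on $I$.*

**Remark 2.3.** In both cases the law of $(S,V)$ on $[0,\infty)$ is determined, and with it every exotic price. Condition 2 holds if $\log V$ has a bounded diffusion coefficient, and Condition 3 holds for every constant $\rho\in(-1,1)$. The additional information in Theorem 2.2 is contained in the quadratic covariation of $(X,V)$ over an arbitrarily short time interval, which is the same under the historical measure.

**Remark 2.4.** No short-maturity expansion can determine $\rho(v_0)$ in general. Let $B$ and $W$ be independent Brownian motions. By a version of Bougerol's identity [2], the process $S_T=1+\int_0^Te^{B_t-t/2}\,dW_t$ has the same marginals as the solution of $d\tilde S=(1+(\tilde S-1)^2)^{1/2}\,dW$ with $\tilde S_0=1$. Near the starting point both are of the form (2.1) with $v_0=1$, and their spot correlations are $-1/\sqrt2$ and $-1$. They are not models in our sense, since the price can reach zero. The example explains why Section 5 needs a global argument.

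## 3 From option prices to a wave equation

Quantities belonging to $\tilde m$ carry a tilde, and $\delta$ denotes differences, as in $\delta b=b-\tilde b$. Constants $C,c>0$ may change from line to line. We put

$$\operatorname{dist}(v,v')=\Big|\int_v^{v'}\frac{du}{a(u)}\Big|.$$

### 3.1 Localization

Let $N\subset I$ be a compact interval. Choose $f\in C_b^\infty(\mathbb R)$ with $\inf f>0$ and $f(v)=v$ on $N$, the same for both models. Extend $b,a,\rho$ from $N$ to functions in $C^{10}_b(\mathbb R)$ with $\inf a>0$ and $|\rho|\le1$. The *localized model* is (2.1) with these coefficients and with $\sqrt{f(V)}$ in place of $\sqrt V$. Its expectation for $X_0=0$, $V_0=v$ is denoted by $\bar E_v$. With $F=\sup f$,

$$
\bar E_v|e^{zX_T}|\le\exp\big(\tfrac12F(|z|^2+|z|)T\big),\qquad z\in\mathbb C. \tag{3.1}
$$

Put $\alpha=a^2$ and $\gamma=\rho a\sqrt f$. On functions $e^{zx}\varphi(v)$, twice the generator acts through

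$$
A_z=\alpha\,\partial_v^2+2(b+z\gamma)\,\partial_v+(z^2-z)f .
$$

For $\zeta_0>0$ small, $\kappa$ large and $|z|\le\zeta_0\kappa$, define

$$
r(v;\kappa,z)=\frac12\int_0^\infty e^{-\kappa^2T/2}\,\bar E_v[e^{zX_T}]\,dT .
$$

By (3.1), $r$ is holomorphic in $z$ and $|r|\le2/\kappa^2$. By the Feynman–Kac formula it is the unique bounded $C^2$ solution of $(\kappa^2-A_z)r=1$. The equation gives $|r''|\le C(\kappa|r'|+1)$, and interpolation on intervals of length $c/\kappa$ then gives $|r'|\le C$. As a uniform limit of difference quotients, $r'$ is also holomorphic in $z$.

Before leaving $N$, the process $\int_v^{V_t}du/a(u)$ is a Brownian motion with bounded drift. So if $v\in N$ and $\operatorname{dist}(v,\partial N)\ge L$, the exit time $\tau_N$ satisfies

$$
P_v(\tau_N\le T)\le Ce^{-L^2/(2T)},\qquad T>0. \tag{3.2}
$$

**Lemma 3.1.** *Let $m$ and $\tilde m$ have the same surface. Suppose that $v_0\in N$ and that its distance to $\partial N$ exceeds $L>0$ in both models.*

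*(i) For all $T>0$, the total variation distance between the two localized laws of $X_T$ is at most $Ce^{-L^2/(2T)}$.*

*(ii) If $\zeta_0$ is small enough, then $|\delta r(v_0;\kappa,z)|\le Ce^{-\kappa L}$ for large $\kappa$ and $|z|\le\zeta_0\kappa$.*

*Proof.* For $T\le T_*$, part (i) follows from (3.2). For $T>T_*$ it holds after enlarging $C$.

For (ii), choose $L<L_1<L_2$ with $L_2$ below both distances. Apply (i) with $L_2$, Hölder's inequality with exponent $L_2^2/L_1^2$, and (3.1). Given $\epsilon>0$, we obtain for small $\zeta_0$ and large $\kappa$

$$
\big|\delta\bar E_{v_0}[e^{zX_T}]\big|\le C\exp\Big(-\frac{L_1^2}{2T}+\frac{\epsilon\kappa^2T}{2}\Big).
$$

For small $\epsilon$,

$$\frac{L_1^2}{2T}+\frac{(1-2\epsilon)\kappa^2T}{2}\ge\kappa L_1\sqrt{1-2\epsilon}\ge\kappa L.$$

The integrand of $\delta r$ is therefore bounded by $Ce^{-\kappa L}e^{-\epsilon\kappa^2T/2}$. ∎

### 3.2 Prices and their variance derivatives determine the coefficients

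For fixed $z$, let $w(s,v;z)$ solve

$$
\partial_s^2w=A_zw,\qquad w(0,\cdot)=1,\qquad\partial_sw(0,\cdot)=0 .
$$

This is a wave equation in one space dimension. Its solution is even in $s$ and of class $C^8$, with derivatives bounded by $Ce^{C|s|}$. Uniqueness of $r$ gives, for large $\kappa$,

$$
\int_0^\infty e^{-\kappa s}\,w(s,v;z)\,ds=\kappa\,r(v;\kappa,z), \tag{3.3}
$$

and this identity may be differentiated in $v$. In a coordinate $y$ with $dy=dv/a$ we have, on $N$,

$$
A_z=\partial_y^2+2(\beta+zg)\,\partial_y+(z^2-z)v,\qquad \beta=\frac ba-\frac{a'}2,\quad g=\rho\sqrt v . \tag{3.4}
$$

We also write $h^2=v-g^2=(1-\rho^2)v$.

**Lemma 3.2.** *Let $v_1$ be an interior point of $N$ and let $L>0$. Suppose that, for three different $z\in(0,\frac12]$,*

$$\delta w(s,v_1;z)=\partial_v\delta w(s,v_1;z)=0\qquad\text{for }|s|<L.$$

*Then $m=\tilde m$ at every $v\in N$ with $\operatorname{dist}(v,v_1)<L$.*

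*Proof.* Use the coordinate $y$ of the model $m$, centred at $v_1$. By symmetry it suffices to consider an interval $0\le y\le y_1$ inside $N$ with $y_1<L$. Put

$$e=|\delta\alpha|+|\delta b|+|\delta\gamma|,\qquad \mathcal E(y)=\int_0^ye.$$

For $k=2,3$, the function $D=\partial_s^{2k}\delta w$ satisfies

$$(\partial_s^2-A_z)D=(A_z-\tilde A_z)\,\partial_s^{2k}\tilde w.$$

Hence $R=D_{yy}-D_{ss}$ obeys $|R|\le C(|D|+|D_y|+e)$ on the triangle $y\ge0$, $|s|+y\le y_1$. Since $D$ and $D_y$ vanish at $y=0$, d'Alembert's formula in the variable $y$ gives

$$
D(s,y)=\frac12\int_0^y\int_{s-(y-y')}^{s+(y-y')}R(s',y')\,ds'\,dy' .
$$

Let $M(y)=\sup_{|s|\le y_1-y}(|D|+|D_y|)(s,y)$. The formula and its $y$-derivative give $M(y)\le C\int_0^y(M+e)$. By Grönwall's lemma, $M\le C\mathcal E$.

Now put $s=0$, where $\partial_s^{2k}w=A_z^k1$. Write $q=z^2-z\neq0$ and $G=2b+2z\gamma+qv^2$. With primes denoting $v$-derivatives,

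$$
A_z^21=qG,\qquad A_z^31=q\big[2\alpha b''+2z\alpha\gamma''+2q\alpha+(G-qv^2)G'+qvG\big].
$$

The case $k=2$ gives $|\delta G|+|\delta G'|\le C\mathcal E$. Using two values of $z$, we get $|\delta b|+|\delta\gamma|\le C\mathcal E$. The case $k=3$ then gives

$$
|\delta(\alpha b'')+z\,\delta(\alpha\gamma'')+(z^2-z)\,\delta\alpha|\le C\mathcal E .
$$

The three vectors $(1,z,z^2-z)$ are linearly independent, so $|\delta\alpha|\le C\mathcal E$. Altogether $e(y)\le C\int_0^ye$, and hence $e=0$. ∎

To verify the hypothesis of this lemma we will combine (3.3) with the following result.

**Lemma 3.3** ([19, Lemma A.2.1]). *Let $\varphi\in L^1(0,L)$. If $\int_0^Le^{-\kappa s}\varphi(s)\,ds=O(e^{-\kappa L'})$ as $\kappa\to\infty$ for every $L'<L$, then $\varphi=0$ almost everywhere.*

For exponentially bounded $\varphi$, the integral may be taken over $(0,\infty)$ instead, because the tail is $O(e^{-\kappa L})$.

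## 4 Identification when the spot correlation is known

### 4.1 The coefficients near the spot variance

**Proposition 4.1.** *Let $m$ and $\tilde m$ have the same surface. Then $\gamma(v_0)=\tilde\gamma(v_0)$. Under the assumptions of Theorem 2.2, moreover, $m=\tilde m$ on a right neighbourhood of $v_0$.*

*Proof.* **Step 1: an expansion.** Localize around $v_0$. Fix $\varsigma\in\{-1,1\}$ and put

$$H(v,p)=\tfrac12\alpha p^2+\varsigma\gamma p+\tfrac12f.$$

For small $t$, the method of characteristics gives solutions of

$$
\Phi_t=H(v,\Phi_v),\qquad \Psi_t=H_p(v,\Phi_v)\,\Psi_v+\tfrac12\alpha\Phi_{vv}+b\,\Phi_v-\tfrac12\varsigma f
$$

which vanish at $t=0$ and have bounded derivatives up to order four. For $0\le u\le\varepsilon t$, apply Itô's formula to

$$
\exp\Big(\frac{\varsigma X_u+\Phi(t-u/\varepsilon,V_u)}{\varepsilon}+\Psi(t-u/\varepsilon,V_u)\Big).
$$

The two equations cancel the terms of order $\varepsilon^{-2}$ and $\varepsilon^{-1}$ in its relative drift, and the remaining terms are bounded. Therefore

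$$
\bar E_{v_0}\big[e^{\varsigma X_{\varepsilon t}/\varepsilon}\big]=\exp\big(\Phi(t,v_0)/\varepsilon+\Psi(t,v_0)+O(\varepsilon)\big).
$$

For $\varepsilon<1$ the left side is at least one, by Jensen's inequality. By Lemma 3.1(i), the Cauchy–Schwarz inequality and (3.1), its values in the two models differ by at most $C\exp(-L^2/(4\varepsilon t)+Ft/\varepsilon)$. For small $t$ this tends to zero with $\varepsilon$. Thus

$$
\delta\Phi(t,v_0)=\delta\Psi(t,v_0)=0\qquad\text{for small }t. \tag{4.1}
$$

Since $\Phi_{tt}(0,v_0)=\varsigma\gamma(v_0)/2$, the first claim follows.

**Step 2: the diffusion coefficient.** Choose $\varsigma$ with $\varsigma\rho\ge0$, and fix a small $t>0$. Let $v(u)$, $0\le u\le t$, solve

$$\dot v=H_p(v,p),\qquad v(0)=v_0,\qquad\text{where } p(u)=\Phi_v(t-u,v(u)).$$

Near $v_0$ we have $\Phi_v(t,v)=t/2+O(t^2)$. Hence $p(t)=0$, while $p>0$ and $\dot v=\alpha p+|\gamma|>0$ on $[0,t)$.

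Moreover $\dot p=-H_v$, so $H$ is constant along the curve. Its endpoint is therefore

$$E:=v(t)=2\Phi_t(t,v_0),$$

which is the same in both models by (4.1). As $t$ varies, $E$ covers an interval $(v_0,v_1)$. The relation $2H=E$ gives

$$\dot v=a(v)\,k(E,v),\qquad k(E,v)=\sqrt{E-v+\rho(v)^2v}.$$

The kernel $k$ is common to both models, and $t=\int_{v_0}^Edv/(ak)$ in each. Thus

$$
\int_{v_0}^E\frac{\delta(1/a)(v)}{k(E,v)}\,dv=0,\qquad v_0<E<v_1. \tag{4.2}
$$

If $\rho\equiv0$, this is Abel's equation. If $\rho$ has no zeros, the kernel is smooth and positive up to the diagonal, and differentiation in $E$ gives a homogeneous Volterra equation of the second kind. In both cases $a=\tilde a$ on $[v_0,v_1]$.

**Step 3: the drift.** Now $H=\tilde H$ for $v\in[v_0,v_1]$. The characteristics above move to the right, so $\Phi=\tilde\Phi$ for small $t$ and $v$ in a right neighbourhood of $v_0$. There,

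$$\delta\Psi_t=H_p\,\delta\Psi_v+\delta b\,\Phi_v.$$

Integrating along the curve and using (4.1), we obtain

$$
0=\int_0^t\delta b(v(u))\,p(u)\,du=\int_{v_0}^E\frac{\delta b(v)}{\alpha(v)}\Big(1-\frac{|\rho(v)|\sqrt v}{k(E,v)}\Big)\,dv .
$$

If $\rho\equiv0$, differentiation in $E$ gives $\delta b=0$. Otherwise the bracket vanishes at $v=E$, and differentiation gives

$$\int_{v_0}^E\frac{\delta b\,|\rho|\sqrt v}{\alpha\,k^3}\,dv=0.$$

This kernel is smooth and positive, so $\delta b=0$ on a right neighbourhood of $v_0$, as for (4.2). ∎

### 4.2 Continuation to all variance levels

*Proof of Theorem 2.2.* Let $J$ be the largest interval containing $v_0$ on which $m=\tilde m$. It is closed in $I$, and by Proposition 4.1 it contains a right neighbourhood of $v_0$. We must show that no endpoint of $J$ lies in $I$.

**Case 1: both endpoints of $J$ lie in $I$.** On $J$ the coordinate $y=\int_{v_0}^vdu/a$ is common to both models. It maps $J$ onto $[-\ell_-,\ell_+]$, where $\ell_+>0$ and $\ell_-\ge0$. Put $\ell=\min(\ell_-,\ell_+)$. Localize on an interval $N$ whose interior contains $J$. Then Lemma 3.1 applies with some $L>\ell$.

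Regard $d=\delta r$ as a function of $y$. For $|z|\le\zeta_0\kappa$ we have

$$
A_zd=\kappa^2d\ \text{ on }J,\qquad|d|+|d'|\le C\ \text{ on }J,\qquad|d(0)|\le Ce^{-\kappa L}. \tag{4.3}
$$

The goal is to show that $d'(0)$ also decays at an exponential rate larger than $\ell$.

*A bound from each side.* Let $z=\kappa\zeta$ with $|\zeta|=\zeta_0$, and put $\lambda=(1-\zeta^2h^2)^{1/2}$. Take $\zeta_0$ so small that $|\lambda-1|\le\frac12$ on $J$. By (3.4), the function $\chi=d\exp\int_0^y(\beta+zg)$ satisfies

$$
\chi''=\big(\kappa^2-z^2h^2+z(v+2\beta g+g')+\beta^2+\beta'\big)\chi=\big(\kappa^2\lambda^2+O(\kappa)\big)\chi .
$$

Hence $P=\chi'+\kappa\lambda\chi$ and $Q=\chi'-\kappa\lambda\chi$ satisfy

$$
P'=\kappa\lambda P+O(|P|+|Q|),\qquad Q'=-\kappa\lambda Q+O(|P|+|Q|).
$$

Suppose first that $|\chi'(0)|>5\kappa|\chi(0)|$. Then $|P(0)|\ge0.7\,|\chi'(0)|$ and $|Q(0)|<2|P(0)|$. As long as $|Q|\le2|P|$, we have $(\log|P|)'\ge\kappa\operatorname{Re}\lambda-C$. At a point where $|Q|=2|P|$, we have $(\log|P/Q|)'\ge\kappa-C>0$. So $|Q|<2|P|$ on all of $[0,\ell_+]$, and

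$$
|P(\ell_+)|\ge c\,|\chi'(0)|\exp\Big(\kappa\int_0^{\ell_+}\operatorname{Re}\lambda\,dy\Big).
$$

On the other hand, (4.3) gives $|P(\ell_+)|\le C\kappa\exp\big(\kappa\operatorname{Re}\zeta\int_0^{\ell_+}g\,dy\big)$.

If instead $|\chi'(0)|\le5\kappa|\chi(0)|$, then $|\chi'(0)|\le C\kappa e^{-\kappa L}$.

The same reasoning applies to the left of $0$. Define

$$
\Theta_+(\zeta)=\int_0^{\ell_+}(\lambda-\zeta g)\,dy,\qquad\Theta_-(\zeta)=\int_{-\ell_-}^0(\lambda+\zeta g)\,dy .
$$

Since $d'(0)=\chi'(0)+O(\kappa|d(0)|)$, we have shown that on the circle $|\zeta|=\zeta_0$,

$$
|d'(0;\kappa,\kappa\zeta)|\le C\kappa\,e^{-\kappa\psi(\zeta)},\qquad\psi=\min\big(L,\max(\operatorname{Re}\Theta_+,\operatorname{Re}\Theta_-)\big). \tag{4.4}
$$

*The two sides differ.* The functions $\Theta_\pm$ are holomorphic on the closed disc, and

$$
\Theta_+-\Theta_-=(\ell_+-\ell_-)-\zeta\int_{-\ell_-}^{\ell_+}g\,dy-\frac{\zeta^2}2\Big(\int_0^{\ell_+}h^2dy-\int_{-\ell_-}^0h^2dy\Big)+O(\zeta^4).
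$$

If $\rho$ has no zeros, the linear term does not vanish. If $\rho\equiv0$, then $h^2=v$ is strictly increasing, so the constant or the quadratic term does not vanish. Thus $\Theta_+\not\equiv\Theta_-$.

Let $\Theta_1$ be one of the two functions with $\Theta_1(0)=\ell$, and let $\Theta_2$ be the other. The harmonic function $\operatorname{Re}(\Theta_2-\Theta_1)$ is nonnegative at $0$ and does not vanish identically. It is therefore positive on an arc of the circle. We may take $\zeta_0$ so small that $\operatorname{Re}\Theta_1<L$ on the circle. Then $\psi\ge\operatorname{Re}\Theta_1$ there, with strict inequality on an arc. Consequently, the mean $L'$ of $\psi$ over the circle satisfies

$$\ell<L'\le L.$$

*Return to a fixed exponent.* The function $\zeta\mapsto\log|d'(0;\kappa,\kappa\zeta)|$ is subharmonic. Fix $z$ and evaluate it at $\zeta=z/\kappa$, where the Poisson kernel of the disc is $1+O(1/\kappa)$. By (4.4),

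$$
\log|d'(0;\kappa,z)|\le-\kappa L'+O(\log\kappa).
$$

Together with (4.3), (3.3) and Lemma 3.3, this shows that $\delta w$ and $\partial_v\delta w$ vanish at $v_0$ for $|s|<L'$. Since $L'>\ell$, Lemma 3.2 gives $m=\tilde m$ beyond the nearer endpoint of $J$. This contradicts the maximality of $J$.

**Case 2: exactly one endpoint of $J$ lies in $I$.** Say $J=(\inf I,v_1]$; the other case is symmetric. Fix $z\in(0,\frac12]$, so that $e^{zX}$ and $e^{2zX}$ are supermartingales. Let $r^\circ$ be defined like $r$, but in the original model. Equality of the surfaces gives $|\delta r^\circ(v_0)|\le e^{-\kappa^2T_*/2}$ for $\kappa\ge1$.

For $v\le v'$ in $J$, let $\tau$ be the hitting time of $v'$. Started from $v$, the two models agree up to $\tau$. The strong Markov property therefore gives

$$
\delta r^\circ(v)=E_v\big[e^{-\kappa^2\tau/2+zX_\tau};\,\tau<\infty\big]\,\delta r^\circ(v').
$$

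The expectation is at most one. It is at least $ce^{-\kappa^2T_*/4}$, since $P_v(\tau\le T_*/2)>0$. Hence $\delta r^\circ(v)=O(e^{-\kappa^2T_*/4})$ for every $v\in J$.

Localize around $v_1$, and choose $L>0$ such that all $v$ near $v_1$ have distance at least $L$ from $\partial N$ in both models. By (3.2) and the Cauchy–Schwarz inequality,

$$|E_v[e^{zX_T}]-\bar E_v[e^{zX_T}]|\le Ce^{-L^2/(4T)},$$

and so $|r^\circ-r|\le Ce^{-\kappa L/2}$ in each model. Thus $\delta r(v)=O(e^{-\kappa L/2})$ for all $v\in J$ near $v_1$.

By (3.3) and Lemma 3.3, $\delta w(s,v;z)=0$ for these $v$ and $|s|<L/2$. In particular, $\delta w$ and $\partial_v\delta w$ vanish at $v_1$ for such $s$. Lemma 3.2 again contradicts the maximality of $J$. ∎

## 5 Recovering the correlation from the surface

We now restore the log-price variable and study the singularities of the wave. The facts about wavefront sets that we need are stated in Theorem 5.1, after the proof.

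*Proof of Theorem 2.1.* By Proposition 4.1 and (S), the functions $\rho$ and $\tilde\rho$ either both vanish identically or have the same strict sign. In the first case Theorem 2.2 applies. In the second it suffices, again by Theorem 2.2, to prove that $\rho^2=\tilde\rho^2$ on a right neighbourhood of $v_0$.

In each model, use its own coordinate $y=\int_{v_0}^vdu/a$. By Condition 2 it ranges over $\mathbb R$. By Condition 3, $h^2$ is positive and $(h^2)'>0$. For $E>0$, let $y_E$ be the point where $v=E$.

**Step 1: the observed wave.** Fix $L>0$. Localize on an interval that contains all points within distance $L+1$ of $v_0$ in either model, using $C^\infty_b$ extensions with $\sup|\rho|<1$. The operator

$$
\mathcal A=\partial_y^2+2g\,\partial_x\partial_y+f\,\partial_x^2+2\beta\,\partial_y-f\,\partial_x,\qquad g=\rho\sqrt f,
$$

is uniformly elliptic. Let $\mathcal W(s,x,y)$ solve $\partial_s^2\mathcal W=\mathcal A\mathcal W$, with initial value $\delta_0(x)\otimes1$ and zero initial velocity. It has compact support in $x$, and its Fourier transform in $x$ is $w(s,\cdot\,;i\xi)$. By Lemma 3.1(ii), (3.3) and Lemma 3.3, the trace

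$$u(s,x)=\mathcal W(s,x,0),\qquad|s|<L,$$

is the same in both models.

**Step 2: its singularities.** Let $(\omega,\xi,\eta)$ be dual to $(s,x,y)$. By Theorem 5.1(a) and the evenness of $\mathcal W$ in $s$, the set $\operatorname{WF}(\mathcal W)$ is the union of all null bicharacteristics through points with $s=x=\eta=0$.

Along these curves $|dy/ds|\le1$. Those that reach $y=0$ before time $L$ therefore stay, until then, in the region where the coefficients are the original ones. There the principal symbol is $\omega^2-(\eta+g\xi)^2-h^2\xi^2$. The variables $\omega$ and $\xi$ are conserved, and with $E=\omega^2/\xi^2$ Hamilton's equations give

$$
y(0)=y_E,\qquad \dot y(0)=\pm\rho(E),\qquad\ddot y=-\frac{(h^2)'(y)}{2E},\qquad\dot y^2=1-\frac{h^2(y)}E, \tag{5.1}
$$

where dots denote $s$-derivatives. Both signs occur. Let $\mathcal T_E$ be the set of times $s>0$ at which one of the two solutions of (5.1) vanishes.

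We claim that, for $E\ne h^2(0)$,

$$
\mathcal T_E\cap(0,L)=\{s\in(0,L):\ (s,x;\omega,\xi)\in\operatorname{WF}(u)\text{ for some }x,\omega,\xi\text{ with }\omega^2=E\xi^2\}.
$$

The inclusion $\supset$ is the first part of Theorem 5.1(b).

Conversely, let a bicharacteristic in $\operatorname{WF}(\mathcal W)$ with parameter $E$ meet $y=0$ at a time $s\in(0,L)$. Since $E\neq h^2(0)$, there is a second, distinct null covector above the same point $(s,x;\omega,\xi)$. This second covector is not in $\operatorname{WF}(\mathcal W)$. Indeed, $(\omega,\xi)$ determines the starting point $y_E$ and hence the whole bicharacteristic, which has only one point at time $s$. The second part of Theorem 5.1(b) now proves the claim.

Since $L$ was arbitrary,

$$
\mathcal T_E=\tilde{\mathcal T}_E\qquad\text{for all }E\notin\{h^2(0),\tilde h^2(0)\}. \tag{5.2}
$$

**Step 3: inverting the arrival times.** Note that $h^2(0)<v_0$, because $\rho(v_0)\ne0$. By (5.1), $\mathcal T_E$ is empty for $E<h^2(0)$. For $h^2(0)<E<v_0$ we have $y_E<0$. The solution that starts to the right then has speed bounded below while $y\le0$, so $\mathcal T_E$ is not empty. Hence (5.2) implies

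$$h^2(0)=\tilde h^2(0)=:E_0.$$

Let $E$ be slightly larger than $E_0$, and let $y^*$ be the inverse function of $h^2$. By concavity, the solution that starts to the left never reaches $0$. The other one crosses $0$, turns at $y^*(E)$ and crosses $0$ once more. So $\mathcal T_E$ has two elements, whose difference is

$$
2\int_0^{y^*(E)}\frac{dy}{\sqrt{1-h^2(y)/E}}=2\sqrt E\int_{E_0}^E\frac{(y^*)'(q)}{\sqrt{E-q}}\,dq .
$$

By (5.2) and uniqueness for Abel's equation, $h^2=\tilde h^2$ as functions of $y$ on some interval $[0,y_1]$. Shrink $y_1$ so that $h^2<v_0$ on this interval.

Finally, let $E>v_0$ be so close to $v_0$ that $y_E$ and $\tilde y_E$ lie in $(0,y_1)$. The solution that starts to the left reaches $0$ first, because the other one would have to return through $y_E$ and then follow the same path. Thus

$$
\min\mathcal T_E=\int_0^{y_E}\frac{dy}{\sqrt{1-h^2(y)/E}} .
$$

The integrand is positive and common to both models, so $y_E=\tilde y_E$. Consequently

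$$\rho(E)^2=1-h^2(y_E)/E=\tilde\rho(E)^2$$

for all such $E$, as required. ∎

The following standard results were used above. See [16], Theorem 8.2.4 and Sections 23.1, 23.2 and 24.2.

**Theorem 5.1.** *Let $\mathcal A$ be a second-order operator on $\mathbb R^2$ with real $C_b^\infty$ coefficients and a uniformly positive definite leading coefficient matrix. Let $\mathcal W$ be a distribution with $\partial_s^2\mathcal W=\mathcal A\mathcal W$.*

*(a) The set $\operatorname{WF}(\mathcal W)$ is a union of null bicharacteristics. A covector belongs to $\operatorname{WF}(\mathcal W|_{s=0})\cup\operatorname{WF}(\partial_s\mathcal W|_{s=0})$ if and only if at least one of the two null covectors above it belongs to $\operatorname{WF}(\mathcal W)$.*

*(b) The trace $u=\mathcal W|_{y=0}$ is well defined, and each point of $\operatorname{WF}(u)$ is the projection of a point of $\operatorname{WF}(\mathcal W)$. If a covector of $\{y=0\}$ has two distinct null covectors above it, exactly one of which lies in $\operatorname{WF}(\mathcal W)$, then it lies in $\operatorname{WF}(u)$.*

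## 6 Identifying the change of measure for analytic networks

The general model of [7] is

$$
dS_t=\sigma(t,S_t,V_t)\,S_t\,dW_t^1,\qquad dV_t=b(t,V_t)\,dt+a(t,V_t)\,dW^2_t, \tag{6.1}
$$

with constant correlation $\rho$ and a real-valued factor $V$. Equivalent changes of measure preserve $\sigma$, $a$ and $\rho$. Once the historical measure is given, choosing a pricing measure of the form (6.1) therefore amounts to choosing $b$.

**Theorem 6.1 (The surface determines the change of measure).** *Let $\sigma,a,b,\tilde b$ be smooth, and let (6.1) be non-explosive for both drifts $b$ and $\tilde b$. Assume that $\rho\,a\,\sigma\,\partial_v\sigma\ne0$ at the initial point $(0,1,v_0)$. If the two drifts give the same surface, then $b-\tilde b$ vanishes to infinite order at $(0,v_0)$. In particular, $b=\tilde b$ if both are real analytic on $\mathbb R^2$.*

**Remark 6.2.** Networks of any depth with tanh and softplus activations are analytic. If a separate network is used between consecutive maturities, the theorem identifies only the first one.

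*Proof.* Work with $X=\log S$, and modify the coefficients away from the initial point so that they lie in $C^\infty_b$. The two laws of $X_T$ then differ in total variation by $O(T^k)$ for every $k$.

Suppose that the Taylor series of $\delta b$ at $(0,v_0)$ is not zero. Give $t$ weight two and $v-v_0$ weight one, and let

$$\pi(t,v-v_0)=\sum_{2j+k=n}c_{jk}\,t^j(v-v_0)^k\ne0$$

be its part of lowest weight. Then $|\delta b|\le C(\sqrt t+|v-v_0|)^n$.

Fix $\xi\ne0$, put $T=\varepsilon^2$, and let $\tilde u(t,x,v)=\tilde E[e^{i\xi X_T/\varepsilon}\mid X_t=x,V_t=v]$. Itô's formula gives

$$
\delta E[e^{i\xi X_T/\varepsilon}]=\int_0^TE\big[\delta b(t,V_t)\,\partial_v\tilde u(t,X_t,V_t)\big]\,dt . \tag{6.2}
$$

From now on, $\sigma$, $\sigma_v$ and $a$ denote the values at the initial point. The equations for the derivative of the flow show that $\|\partial_vX_T\|_{L^2}\le C\varepsilon$, uniformly in the starting point. So $\partial_v\tilde u$ is bounded uniformly in $\varepsilon$. For the starting point $(t,x,v)=(\varepsilon^2\tau,\varepsilon x',v_0+\varepsilon v')$, the same equations give $\partial_vX_T=\sigma_v(W^1_T-W^1_t)+o(\varepsilon)$ in $L^2$. Hence, locally uniformly,

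$$
\partial_v\tilde u(\varepsilon^2\tau,\varepsilon x',v_0+\varepsilon v')\longrightarrow-\xi^2\sigma\sigma_v(1-\tau)\,e^{i\xi x'-\xi^2\sigma^2(1-\tau)/2}.
$$

Moreover, $\varepsilon^{-1}(X_{\varepsilon^2\tau},V_{\varepsilon^2\tau}-v_0)$ has bounded moments and converges in law to $(\sigma W^1_\tau,aW^2_\tau)$.

Divide (6.2) by $\varepsilon^{n+2}$ and let $\varepsilon\to0$. The left side tends to zero. After a Gaussian shift on the right side, we obtain

$$
\int_0^1(1-\tau)\,E\big[\pi(\tau,\,aW^2_\tau+i\xi\rho a\sigma\tau)\big]\,d\tau=0\qquad\text{for all }\xi\neq0 .
$$

This integral is a polynomial in $\xi$. If $k$ is the largest index with $c_{jk}\ne0$, its coefficient of $\xi^k$ is

$$c_{jk}(i\rho a\sigma)^k\int_0^1(1-\tau)\,\tau^{j+k}\,d\tau\ne0,$$

a contradiction. ∎

## 7 Consistency of the Bayesian price bounds

We return to (2.1) with $I=(0,\infty)$. Put $U=\log V$, and describe a model by a function $\theta=(\theta_1,\theta_2,\theta_3):\mathbb R\to\mathbb R^3$ through

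$$
dU_t=\theta_1(U_t)\,dt+e^{\theta_2(U_t)}\,dW_t^2,\qquad\rho(V_t)=\tanh\theta_3(U_t).
$$

Write $\mathbb Q(\theta)$ for the law of $Z=(X,U)$, and $\Sigma_\theta(U)$ for its instantaneous covariance matrix.

Fix $M>0$. Let $\mathcal K$ be the set of $\theta$ whose derivatives of orders $0,\dots,10$ are bounded by $M$ and whose tenth derivative is $M$-Lipschitz. This set is compact under locally uniform convergence. By the stability of Lipschitz SDEs and of stochastic integrals, $\theta\mapsto\mathbb Q(\theta)$ is weakly continuous on $\mathcal K$.

The data come from a true parameter $\theta^*\in\mathcal K$, which need not be a neural network. They have two parts.

1. *Options.* Let $p_\theta(T,K)=E^{\mathbb Q(\theta)}[(1-S_T/K)^+]$ be the put price per unit of strike. We observe $p_{\theta^*}(T_i,K_i)+\epsilon_i$ for $i\le n$. The errors are independent $\mathcal N(0,s_0^2)$ variables. The points $(T_i,K_i)$ are drawn, independently of each other and of the errors, from a law $\nu$ with full support in $(0,T_*]\times(0,\infty)$.

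2. *Time series.* For a fixed $\Delta>0$, we observe $Z$ at the times $t_i=i\Delta/n$, $0\le i\le n$. Its historical law on $[0,\Delta]$ is equivalent to $\mathbb Q(\theta^*)$.

Following [7], we multiply the Gaussian likelihood of the quotes by an Euler likelihood for the time series. The latter is the product of the densities of

$$\mathcal N\big(\mu(t_i,Z_{t_i})\Delta/n,\ \Sigma_\theta(U_{t_i})\Delta/n\big),$$

evaluated at the increments $\Delta_iZ=Z_{t_{i+1}}-Z_{t_i}$. The historical drift $\mu$ ranges over a measurably parametrized family that is uniformly bounded on compact sets. Let $\Pi$ be a prior for $(\theta,\mu)$ under which $\theta\in\mathcal K$.

**Theorem 7.1 (Posterior consistency).** *Assume that $\theta^*$ satisfies (S) and lies in the support of the $\theta$-marginal of $\Pi$. Then, almost surely, the posterior probability of every neighbourhood of $\theta^*$ tends to one as $n\to\infty$.*

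*In particular, let $G$ be a bounded measurable payoff of any finite maturity that is $\mathbb Q(\theta^*)$-almost surely continuous in the path. Then every posterior quantile of $E^{\mathbb Q(\theta)}[G]$ of level in $(0,1)$ converges to $E^{\mathbb Q(\theta^*)}[G]$.*

**Remark 7.2.** Both $T_*$ and $\Delta$ may be arbitrarily small, and the maturity of $G$ may exceed them. Appendix A verifies the support condition for networks with Gaussian weights.

*Proof.* Let $l_n$ be the log-likelihood. We claim that, almost surely and uniformly in $(\theta,\mu)$,

$$n^{-1}\big(l_n(\theta,\mu)-l_n(\theta^*,0)\big)\longrightarrow-\mathcal D(\theta),$$

where

$$
\mathcal D(\theta)=\frac1{2s_0^2}\int(p_\theta-p_{\theta^*})^2\,d\nu+\frac1{2\Delta}\int_0^\Delta\Big[\operatorname{tr}(\Sigma_\theta^{-1}\Sigma_{\theta^*})-2-\log\det(\Sigma_\theta^{-1}\Sigma_{\theta^*})\Big](U_t)\,dt .
$$

For the options, this is the uniform law of large numbers [17]. It applies because the summands are independent and identically distributed, have an integrable envelope, and are continuous in a parameter that ranges over a compact set.

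For the time series, the matrix measures with mass $\Delta_iZ\,\Delta_iZ^\top$ at $t_i$ converge weakly to $\Sigma_{\theta^*}(U_t)\,dt$, almost surely. Indeed, under $\mathbb Q(\theta^*)$ and after stopping, the error up to a fixed time has fourth moment $O(n^{-2})$, so the Borel–Cantelli lemma applies. The functions $t\mapsto\Sigma_\theta^{-1}(U_t)$ and $t\mapsto\log\det\Sigma_\theta(U_t)$ form compact families in the uniform norm, which makes the convergence uniform in $\theta$. The terms containing $\mu$ are of order $n^{-1}(1+\sum_i|\Delta_iZ|)=O(n^{-1/2})$. This proves the claim.

The function $\mathcal D$ is continuous, and both of its terms are nonnegative. Suppose that $\mathcal D(\theta)=0$. Then $\theta$ and $\theta^*$ have the same surface, and $\Sigma_\theta=\Sigma_{\theta^*}$ on the range of $U$ over $[0,\Delta]$. This range almost surely contains a neighbourhood of $\log v_0$, so the correlations agree near $v_0$. By Theorem 2.2, $\theta=\theta^*$.

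Let $O$ be an open neighbourhood of $\theta^*$. By compactness, $\mathcal D\ge3c$ outside $O$ for some $c>0$. The open set $\{\mathcal D<c\}$ contains $\theta^*$ and so has positive prior mass. For large $n$, the posterior probability of $\mathcal K\setminus O$ is therefore at most $e^{-cn}/\Pi(\mathcal D<c)$.

The last assertion follows because $\theta\mapsto E^{\mathbb Q(\theta)}[G]$ is continuous at $\theta^*$. ∎

## 8 Conclusion

An option surface contains only the marginals of the asset. Under the assumptions above, these marginals nevertheless fix the entire risk-neutral dynamics. This also clarifies how Bayesian price bounds should be read. In the setting of Section 7 their width comes from the finiteness and noise of the data, and it vanishes in the limit. It does not measure the risk that the market lies outside the model class.

Several questions remain open. We prove no stability estimate and no contraction rate, and the Laplace inversion in the proof suggests that the problem is severely ill-posed. We do not know whether the spot correlation can be dispensed with when Condition 2 of Theorem 2.1 fails, as it does for the Heston model. Correlations that change sign, and time-dependent drifts that are not analytic, are not covered.

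## Appendix A. Details on the neural network prior

Let each component of $\theta$ be a network $\sum_{k=1}^pc_k\tanh(a_ku+b_k)$. Give every width $p$ positive probability. Given $p$, let the weights be independent non-degenerate Gaussians, for instance with the Glorot variances used in [7]. Condition this law on $\theta\in\mathcal K$. We show that the support of the resulting prior contains every $\theta^*\in C^{11}$ whose derivatives of orders $0,\dots,11$ are bounded by some $M'<M$.

Multiply $\theta^*$ by a slowly varying cutoff and mollify. This gives $\varphi\in C_c^\infty$, arbitrarily close to $\theta^*$ on any given compact set, whose derivatives up to order $11$ are still bounded by a constant below $M$. The functions

$$
u\mapsto\frac12\int\varphi'(u')\tanh\big(c(u-u')\big)\,du'
$$

are the convolutions of $\varphi$ with $\frac c2\operatorname{sech}^2(c\,\cdot)$, so they converge to $\varphi$ in $C^{11}_b(\mathbb R)$ as $c\to\infty$. Their Riemann sums are networks and converge in the same norm.

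A network depends continuously on its weights in $C_b^{11}(\mathbb R)$ as long as all $a_k\neq0$. Hence every neighbourhood of $\theta^*$ in $\mathcal K$ contains the networks of a nonempty open set of weights, and so has positive prior probability.
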